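\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\toL}{\xrightarrow{\mathbb{L}}}

\begin{document}

\title{Asymptotic Analysis of Sample-averaged Q-learning without a Unique Optimal Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confidence intervals for Q-learning with decaying step sizes rest on functional central limit theorems (FCLTs) that linearize the Bellman operator at its fixed point. No such linearization exists when optimal actions are tied. We prove an FCLT for sample-averaged Q-learning that holds in every finite discounted Markov decision process with square-integrable rewards, for all step sizes of order $t^{-\rho}$, $0<\rho<1$, and all batch sizes of order $t^{\beta}$, $0\le\beta<1$. The limiting covariance is determined by a nonlinear diffusion and need not be the covariance associated with any optimal policy. Ties can produce a bias that dominates the fluctuations. We give an algebraic criterion for this and, for $\rho>1/2$ and finite third moments, identify the bias up to a negligible error. In the presence of this bias the usual random scaling statistic converges to a constant. A corrected statistic, computed from the same single run, yields asymptotically exact intervals with or without ties.
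\end{abstract}

\section{Introduction}
A reinforcement learning (RL) agent acts on values estimated from noisy rewards and transitions, so its user needs to know how accurate those values are. For Q-learning, a convenient answer comes from the functional central limit theorem (FCLT). When the partial sums of the iterates behave like a Gaussian process, the trajectory can be used to studentize its own average, and confidence intervals follow without a variance estimate \cite{lee,li}.

Panda, Liu, and Xiang \cite{plx} developed this approach for sample-averaged Q-learning, in which step $t$ uses a learning rate $\eta_t\asymp t^{-\rho}$ and averages $B_t\asymp t^\beta$ samples. Their main theorem is an FCLT for bounded rewards, $1/2<\rho<1$, and $\beta<2\rho-1$. Its proof also uses uniqueness of the optimal policy, through \cite[Lemma A.2]{plx}. Uniqueness is a real restriction. It fails whenever two routes to a goal are equally good, as in a symmetric gridworld. The greedy policy may then never settle, and the maximum in the Bellman operator remains nonlinear at every scale.

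This paper gives the limit theory without uniqueness. Our contributions are the following.
\begin{enumerate}
\item We prove an FCLT for the iterates, centered at their means, in every finite discounted Markov decision process (MDP). It requires only second moments and covers all $(\rho,\beta)\in(0,1)\times[0,1)$ (Theorem~\ref{thm:1}). To our knowledge, the result for tied actions is new even for ordinary Q-learning, where $B_t=1$.
\item We determine the centering (Theorem~\ref{thm:2}). For bounded rewards and a unique optimal policy, the FCLT of \cite{plx} around $Q^*$ holds on the whole parameter square. With ties there is a bias $b\sqrt{\eta_t/B_t}$, and we give a necessary and sufficient condition for $b=0$. If $b\ne0$, the FCLT around $Q^*$ is false.
\item We show how this bias invalidates random scaling, and we construct a pivotal statistic that needs no knowledge of whether ties are present (Theorem~\ref{thm:3}).
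\end{enumerate}

Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:setup} fixes the model. Section~\ref{sec:main} states the limit theorems and the inference procedure. Section~\ref{sec:ex} solves an example in closed form, and Section~\ref{sec:con} concludes. All proofs are in the appendix.

\section{Related Works}\label{sec:rel}
Random scaling originates with Kiefer et al.\ \cite{kvb} and was brought to stochastic gradient descent by Lee et al.\ \cite{lee}. Li et al.\ \cite{li} prove an FCLT for synchronous Q-learning with fourth moments. They assume a Lipschitz condition on the greedy policy, which excludes ties at every state that can be entered. Bonnerjee et al.\ \cite{blw} obtain strong invariance principles under the same condition and weaker moment assumptions. Asynchronous sampling and rates of Gaussian approximation are studied by Liu \cite{liu1,liu2}, Rubtsov et al.\ \cite{rub}, and Li et al.\ \cite{llz}. As far as we know, all of these results rely on a linear approximation of the mean dynamics at the fixed point.

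For a constant step size $\eta$, Xie and Zhang \cite{xz} and Panda et al.\ \cite{pllx} derive FCLTs by viewing the iterates as a time-homogeneous Markov chain. The closest work on ties also uses constant step sizes. Zhang et al.\ \cite{zhcx} show for nonsmooth contractive recursions that the stationary error divided by $\sqrt\eta$ converges as $\eta\to0$. They deduce that the bias can have order $\sqrt\eta$, relate it to nonsmoothness, and reduce it by Richardson--Romberg extrapolation. Zhang and Xie \cite{zx} extend this to Markovian data and propose an extrapolation that does not require knowing whether ties occur. The square-root bias, the reduction to additive Gaussian noise, and the idea of extrapolating this bias away are due to these two papers. The overestimation itself was studied by van Hasselt \cite{vh}. Inference on optimal values under ties is also possible with estimators designed for that purpose \cite{lvdl,lu}.

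Our subject is the partial-sum process of the unmodified algorithm with decaying step sizes. Its fluctuations are of smaller order than the bias, so a limit law for a single iterate gives neither their distribution nor an accurate enough centering. We use Gordin's martingale approximation \cite{gordin} and regard the rescaled iterates as an Euler scheme with decreasing steps, as studied by Lamberton and Pag\`es \cite{lp}. Such arguments normally need a smooth solution of a Poisson equation. Here the drift is nonsmooth and the noise may be degenerate, and we obtain the required regularity from the convexity and monotonicity of the Bellman operator.

\section{Problem Setup}\label{sec:setup}
Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, and discount factor $\gamma\in(0,1)$. Let $D=|\mathcal S\times\mathcal A|$, let $P\in\R^{D\times|\mathcal S|}$ be the transition matrix, and let $\|\cdot\|$ be the maximum norm. Sampling a pair $i=(s,a)$ returns a reward $R(i)$ and a next state $S'(i)\sim P(\cdot|i)$, which may be dependent. The optimal Q-function solves
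\[
Q^*(i)=\E\{R(i)+\gamma V^*(S'(i))\},\qquad V^*(s)=\max_aQ^*(s,a).
\]
Let $\mathcal A^*(s)$ be the set of maximizers. We call $s$ \emph{reachable} if $P(s|i)>0$ for some $i$. We call the MDP \emph{regular} if $|\mathcal A^*(s)|=1$ for every reachable $s$.

Starting from a deterministic $Q_0$, sample-averaged Q-learning performs the update
\begin{equation}\label{eq:alg}
Q_t=Q_{t-1}+\eta_t\Lambda_t(\widehat{\mathcal T}_tQ_{t-1}-Q_{t-1}),\qquad
\widehat{\mathcal T}_tQ(i)=\frac1{B_t}\sum_{l=1}^{B_t}\Big\{R_{t,l}(i)+\gamma\max_aQ(S'_{t,l}(i),a)\Big\}.
\end{equation}
The samples are independent over $t$, $l$, and $i$. The diagonal $0$--$1$ matrices $\Lambda_t$ select the pairs to be updated. They are i.i.d., independent of the samples, and have mean $\Lambda=\operatorname{diag}(\mu_i)$ with all $\mu_i>0$. This includes synchronous updates, $\Lambda_t=I$, and the update of one randomly drawn pair per step. Let $\cF_t$ be generated by the data of the first $t$ steps.

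For $x\in\R^D$ define
\[
\phi(x)(s)=\max_{a\in\mathcal A}\{Q^*(s,a)+x(s,a)\}-V^*(s),\qquad
\psi(x)(s)=\max_{a\in\mathcal A^*(s)}x(s,a).
\]
With $P_t$ the empirical transition matrix of batch $t$, put
\[
F_t(x)=\Lambda_t(\gamma P_t\phi(x)-x),\qquad
\bar F(x)=\Lambda(\gamma P\phi(x)-x),\qquad
F(x)=\Lambda(\gamma P\psi(x)-x).
\]
These maps are $2$-Lipschitz and vanish at $0$. Moreover $\E F_t=\bar F$, and $F$ is positively homogeneous. Since $\phi=\psi$ near $0$,
\begin{equation}\label{eq:local}
\|\bar F(x)-F(x)\|\le C_p\|x\|^p\qquad\text{for all }x\in\R^D,\ p\ge1.
\end{equation}
Writing $\sigma_t=\sqrt{\eta_t/B_t}$, the error $\Delta_t=Q_t-Q^*$ satisfies
\begin{equation}\label{eq:rec}
\Delta_t=\Delta_{t-1}+\eta_tF_t(\Delta_{t-1})+\sqrt{\eta_t}\,\sigma_t\zeta_t,\qquad
\zeta_t=\sqrt{B_t}\,\Lambda_t(\widehat{\mathcal T}_tQ^*-Q^*).
\end{equation}

\section{Asymptotic Results}\label{sec:main}
We first give the FCLT and its centering, and then turn to interval estimation.

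\subsection{Functional Central Limit Theorem for General MDPs}
The following two assumptions are in force throughout the paper.
\begin{assumption}\label{A1}
$\E R(i)^2<\infty$ for every state-action pair $i$.
\end{assumption}
\begin{assumption}\label{A2}
$\eta_t=\eta t^{-\rho}$ and $B_t=B\lceil t^\beta\rceil$, where $\eta>0$, $B$ is a positive integer, $\rho\in(0,1)$, and $\beta\in[0,1)$.
\end{assumption}
The vectors $\zeta_t$ are then independent and centered, with common covariance
\[
\Sigma=\operatorname{diag}(\mu_iv_i),\qquad v_i=\operatorname{Var}\{R(i)+\gamma V^*(S'(i))\}.
\]
We allow $\Sigma$ to be singular and denote its range by $\cE$. Normalized sums of i.i.d.\ square-integrable variables have uniformly integrable squares, so $\{\|\zeta_t\|^2\}$ is uniformly integrable. If the rewards have finite moments of order $p\ge2$, Rosenthal's inequality gives $\sup_t\E\|\zeta_t\|^p<\infty$.

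The limit is described by the diffusion
\begin{equation}\label{eq:sde}
dX^x_\tau=F(X^x_\tau)\,d\tau+\Sigma^{1/2}dW_\tau,\qquad X_0^x=x,
\end{equation}
where $W$ is a standard $D$-dimensional Wiener process. It has a unique invariant law $\nu$ (Lemma~\ref{lem:sde}). Define
\[
b=\int x\,\nu(dx),\qquad u(x)=\int_0^\infty\E(X^x_\tau-X^0_\tau)\,d\tau .
\]
By Lemma~\ref{lem:reg}, the partial derivative $\partial_iu$ exists and is bounded and continuous whenever $v_i>0$. Let $J(x)$ be the $D\times D$ matrix whose $i$-th column is $\partial_iu(x)$ if $v_i>0$ and zero otherwise. Finally, set
\[
\Omega=\int J(x)\Sigma J(x)^\top\nu(dx),\qquad
m_T^2=\sum_{t=1}^TB_t^{-1}\asymp T^{1-\beta},\qquad
M_\beta(r)=\sqrt{1-\beta}\int_0^r\tau^{-\beta/2}dW_\tau .
\]
We write $\Rightarrow$ for weak convergence in the Skorokhod space on $[0,1]$ and $\toL$ for convergence in law.

\begin{theorem}\label{thm:1}
Under Assumptions \ref{A1} and \ref{A2}, we have $\Delta_t/\sigma_t\toL\nu$, $\E\Delta_t/\sigma_t\to b$, and
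\begin{equation}\label{eq:fclt}
\frac1{m_T}\sum_{t=1}^{\lfloor rT\rfloor}(Q_t-\E Q_t)\Rightarrow\Omega^{1/2}M_\beta(r).
\end{equation}
Moreover, $\Omega_{jj}\ge v_j/\mu_j$ for every pair $j$.
\end{theorem}

Theorem~\ref{thm:1} imposes no relation between $\rho$ and $\beta$, and $\beta<1$ is needed for $M_\beta$ to be defined. The next result makes the centering explicit. Fix any deterministic optimal policy $\pi$, and let $(\Pi^\pi x)(s)=x(s,\pi(s))$ and $G=\Lambda(I-\gamma P\Pi^\pi)$.

\begin{theorem}\label{thm:2}
Under Assumptions \ref{A1} and \ref{A2}, the following statements hold.
\begin{enumerate}
\item[(i)] All entries of $b$ are nonnegative. We have $b=0$ if and only if
\begin{equation}\label{eq:crit}
(e_{s,a}-e_{s,a'})^\top G^k\Sigma=0\quad\text{for all reachable $s$, all $a,a'\in\mathcal A^*(s)$, and $0\le k<D$},
\end{equation}
where $e_{s,a}$ is a coordinate vector. In that case $\Omega=G^{-1}\Sigma G^{-\top}$.
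\item[(ii)] Let the rewards have finite moments of order $p\ge2$. Suppose that either
\[
\text{(a) the MDP is regular and $p(\rho+\beta)>1+\beta$,}\qquad\text{or}\qquad
\text{(b) $\rho>1/2$ and $p>1+1/\rho$.}
\]
Then
\begin{equation}\label{eq:fclt2}
\frac1{m_T}\sum_{t=1}^{\lfloor rT\rfloor}(Q_t-Q^*-\sigma_tb)\Rightarrow\Omega^{1/2}M_\beta(r).
\end{equation}
\end{enumerate}
\end{theorem}

A regular MDP satisfies \eqref{eq:crit}, and then \eqref{eq:fclt2} is the conclusion of \cite[Theorem 1]{plx}. Case (a) gives it for all $(\rho,\beta)\in(0,1)\times[0,1)$ when rewards are bounded, and under second moments when $2\rho+\beta>1$. Case (b) applies to every MDP, and third moments always meet its moment condition. Taking $k=0$ in \eqref{eq:crit} shows that $b\neq0$ as soon as one of several optimal actions at a reachable state has $v_i>0$.

\subsubsection{Proof Sketch}
Let $U_t=\Delta_{t-1}/\sigma_t$. Theorem~\ref{thm:1} is proved in Appendix~\ref{app:1} through three claims.

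\noindent\textbf{Claim 1:} The law of $\Delta_t/\sigma_t$ converges to $\nu$ in the Wasserstein-1 distance.

\noindent\textbf{Claim 2:} $\displaystyle\max_{n\le T}\Big\|\sum_{t=1}^n(Q_t-\E Q_t)-\sum_{t=1}^nB_t^{-1/2}J(U_t)\zeta_t\Big\|=o_P(m_T)$.

\noindent\textbf{Claim 3:} $\displaystyle m_T^{-1}\sum_{t\le rT}B_t^{-1/2}J(U_t)\zeta_t\Rightarrow\Omega^{1/2}M_\beta(r)$.

Claim 2 is the main step. The random matrix $J(U_t)$ takes the place of the constant $G^{-1}$ of the linear theory. To obtain it, we solve the Poisson equation of the algorithm itself. The rescaled solutions converge pointwise to $u$, but we need their increments to converge as well. The solutions are convex, because each update is a monotone convex map. The limit $u$ cannot have a kink in a noisy direction, because a kink would move $\E u(X_h^x)$ by order $\sqrt h$ while the definition of $u$ allows only order $h$. Convexity then turns pointwise convergence into convergence of increments. For Theorem~\ref{thm:2}(ii)(b) we also need a rate in Claim 1, which comes from a multiscale Gaussian interpolation.

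The consequences for $\bar Q_T=T^{-1}\sum_{t\le T}Q_t$ are as follows. Put
\[
\Gamma_T=\sum_{t=1}^T\sigma_t\asymp T^\lambda,\qquad\lambda=1-\frac{\rho+\beta}2,\qquad N=\sum_{t=1}^TB_t .
\]
\begin{corollary}\label{cor}
Under (a) or (b), $Tm_T^{-1}(\bar Q_T-Q^*-b\,\Gamma_T/T)\toL\mathcal N(0,\Omega)$. Hence, under (b), the FCLT centered at $Q^*$ holds if and only if \eqref{eq:crit} holds. If \eqref{eq:crit} fails, then under Assumptions \ref{A1} and \ref{A2} alone, $T\Gamma_T^{-1}(\bar Q_T-Q^*)\to b\ne0$ in probability.
\end{corollary}
The last statement follows from Theorem~\ref{thm:1} and $m_T=o(\Gamma_T)$. In that case the error has exact order $N^{-(\rho+\beta)/(2+2\beta)}$. This is slower than $N^{-1/2}$, and it improves with the batch growth rate $\beta$.

\subsection{Online Inference via Corrected Random Scaling}
Fix a pair $j$ and let $Y_k=\sum_{t\le k}Q_{t,j}$. The random scaling statistic of \cite{plx} is
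\[
\widehat\kappa=\frac{T(\bar Q_{T,j}-Q^*_j)}{\{T^{-1}\sum_{k\le T}(Y_k-k\bar Q_{T,j})^2\}^{1/2}}.
\]
By \eqref{eq:fclt2}, $Y_k$ has the trend $kQ_j^*+\Gamma_kb_j$, in which $\Gamma_k$ is known. We therefore fit both coefficients:
\[
\widehat V_T=\min_{q,\,b'\in\R}\frac1T\sum_{k=1}^T(Y_k-kq-\Gamma_kb')^2 .
\]
Let $\widehat q_T$ be the minimizing $q$. Both quantities can be updated online from the running sums of the pairwise products of $Y_k$, $k$, and $\Gamma_k$.

For $f\in L^2[0,1]$, let $\mathsf c(f)$ be the coefficient of $r$ in the projection of $f$ on $\operatorname{span}\{r,r^\lambda\}$, and let $\mathsf d(f)$ be the distance of $f$ from this span. Let $M_{1,\beta}$ be one coordinate of $M_\beta$.

\begin{theorem}\label{thm:3}
Under Assumptions \ref{A1} and \ref{A2}, the following statements hold.
\begin{enumerate}
\item[(i)] If $b_j>0$, then $\widehat\kappa\to\kappa^*:=(1-\lambda)^{-1}\sqrt{3(2\lambda+1)(\lambda+2)/2}$ in probability.
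\item[(ii)] If (a) or (b) holds and $\Omega_{jj}>0$, then
\[
\frac{T(\widehat q_T-Q^*_j)}{\widehat V_T^{1/2}}\toL\kappa_{\rho,\beta}:=\frac{\mathsf c(M_{1,\beta})}{\mathsf d(M_{1,\beta})},
\qquad \frac{\widehat V_T^{1/2}}{T}=O_P(N^{-1/2}).
\]
The law of $\kappa_{\rho,\beta}$ is continuous and symmetric, and depends only on $(\rho,\beta)$.
\end{enumerate}
\end{theorem}

By (i), the coverage of the uncorrected interval tends to $0$ if its critical value is below $\kappa^*$, and to $1$ if it is above. For instance, take $\rho=0.67$ and the two-sided $95\%$ critical values of \cite{plx}. For $\beta=0$ we get $\kappa^*\approx9.11>6.785$, so coverage tends to $0$. For $\beta=0.3$ we get $\kappa^*\approx5.71<6.482$, so it tends to $1$.

By (ii), if $\kappa_{\rho,\beta,\alpha/2}$ is the upper $\alpha/2$ quantile of $\kappa_{\rho,\beta}$, the interval
\[
\widehat q_T\pm\kappa_{\rho,\beta,\alpha/2}\,\widehat V_T^{1/2}/T
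\]
has asymptotic coverage $1-\alpha$ and length $O_P(N^{-1/2})$, with or without ties. The condition $\Omega_{jj}>0$ holds whenever $v_j>0$.

\section{A Worked Example}\label{sec:ex}
Take one state, two actions, and synchronous updates. Let both rewards be Bernoulli with the same mean and variance $v>0$. In the coordinates $y=(x_1+x_2)/2$ and $z=(x_1-x_2)/2$, equation \eqref{eq:sde} becomes
\[
dy=\{-(1-\gamma)y+\gamma|z|\}\,d\tau+\sqrt{v/2}\,dW',\qquad dz=-z\,d\tau+\sqrt{v/2}\,dW'',
\]
with $W'$ and $W''$ independent. Under $\nu$ we have $z\sim\mathcal N(0,v/4)$, so
\[
b_1=b_2=\frac{\gamma}{1-\gamma}\sqrt{\frac v{2\pi}}>0 .
\]
This MDP meets the stated assumptions of \cite[Theorem 1]{plx}. That theorem therefore needs a hypothesis restricting ties, such as the uniqueness used in its proof.

The two coordinates of $u$ are $(y+\gamma w(z))/(1-\gamma)\pm z$, where $w(0)=0$ and $w'(z)=\int_0^\infty e^{-\tau}\E(\operatorname{sgn}z_\tau\mid z_0=z)\,d\tau$. The function $w'$ is odd. Reversibility of $z_\tau$ and the arcsine formula for the signs of two Gaussians give
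\[
c_0:=\E_\nu w'(z)^2=\frac2\pi\int_0^\infty\tau e^{-\tau}\arcsin(e^{-\tau})\,d\tau=1-\frac{4-2\log2}{\pi}\approx0.168 .
\]
Consequently,
\[
\Omega=\frac{v(1+\gamma^2c_0)}{2(1-\gamma)^2}\begin{pmatrix}1&1\\1&1\end{pmatrix}+\frac v2\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\]
Among all randomized policies, only the uniform one makes the diagonal entries of $G^{-1}\Sigma G^{-\top}$ equal, and it gives this matrix with $c_0$ replaced by $0$. Thus ties change the covariance as well as the centering, and no choice of optimal policy restores the classical formula.

\section{Conclusion}\label{sec:con}
Sample-averaged Q-learning satisfies an FCLT in every finite discounted MDP with square-integrable rewards. Ties leave the limit process Gaussian but alter its covariance and centering, and a regression on the known shape of the bias restores valid inference from one run. Our results are asymptotic for a fixed MDP, and we do not claim uniformity over nearly tied models or report finite-sample experiments. Sampling along a Markovian trajectory, and an explicit centering for tied models with $\rho\le1/2$, are not treated here.

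\appendices
\section{Proof of Theorem \ref{thm:1}}\label{app:1}
The constants $c,C>0$ may change from line to line. They depend on the model, the schedules, $Q_0$, and the moment order in use, but not on time indices or restart points. We write $\cW$ for the Wasserstein-1 distance between laws. Note that $\sigma_t$ is nonincreasing and asymptotic to a constant multiple of $t^{-(\rho+\beta)/2}$. Lemmas are stated where they are needed and proved in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem:norm}
There are a norm $\|\cdot\|_\circ$ on $\R^D$ and $h_0\in(0,1]$ with the following properties, where $|Y|_p=(\E\|Y\|_\circ^p)^{1/p}$.
\begin{enumerate}
\item[(i)] $\|x-y+h(H(x)-H(y))\|_\circ\le(1-ch)\|x-y\|_\circ$ for $H\in\{F,\bar F\}$ and $0\le h\le h_0$.
\item[(ii)] If $p\ge2$ and $\E(Y'|Y)=0$, then $|Y+Y'|_p^2\le|Y|_p^2+C|Y'|_p^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:stab}
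Let $p\ge2$.
\begin{enumerate}
\item[(i)] Let $x_t$ and $x_t'$ be adapted solutions of \eqref{eq:rec} with $\zeta_t$ replaced by $z_t$ and $z_t'$, which are centered functions of the data of step $t$. For all large $t$, with a threshold that does not depend on the solutions,
\[
|x_t-x_t'|_p^2\le(1-c\eta_t)|x_{t-1}-x_{t-1}'|_p^2+C\eta_t\sigma_t^2|z_t-z_t'|_p^2 .
\]
The same holds conditionally on $\cF_{t-1}$.
\item[(ii)] If $0\le a_t\le(1-c\eta_t)a_{t-1}+C\eta_tt^{-k}$ for all large $t$, then $a_t=O(t^{-k})$.
\item[(iii)] If $x_0$ is deterministic and $\sup_t|z_t|_p<\infty$, then $|x_t|_p=O(\sigma_t)$. In particular, $|\Delta_t|_2\le C\sigma_t$.
\end{enumerate}
\end{lemma}

Fix $t_0\ge2$ such that, for $t\ge t_0$, Lemma~\ref{lem:stab}(i) holds with $p=2$, and
\[
\eta_t\le h_0,\qquad t\eta_t\ge1,\qquad(1-c\eta_t)\eta_{t-1}^2\le\eta_t^2 .
\]
This is possible because $1/t=o(\eta_t)$. For $k\ge t\ge t_0$, let $\Delta_k^{t,x}$ solve \eqref{eq:rec} from the value $x$ at time $t$. Lemma~\ref{lem:stab} gives
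\begin{equation}\label{eq:forget}
|\Delta_k^{t,x}-\Delta_k^{t,y}|_2\le Ce^{-c(k-t)\eta_k}\|x-y\|,\qquad
|\Delta_k^{t,x}|_2\le C(\sigma_t+\|x\|),
\end{equation}
where the second bound follows by comparison with $\Delta_k$.

\begin{lemma}\label{lem:sde}
The diffusion \eqref{eq:sde} has a unique invariant law $\nu$, which has a finite second moment. Moreover,
\[
\|X_\tau^x-X_\tau^y\|\le Ce^{-c\tau}\|x-y\|,\qquad|X_\tau^x|_2\le C(1+\|x\|),\qquad\cW(X_\tau^x,\nu)\le C(1+\|x\|)e^{-c\tau}.
\]
\end{lemma}

\begin{lemma}\label{lem:comp}
There is a sequence $\varepsilon_n\to0$ such that, for $t\ge t_0$, $n\ge1$, $x\in\R^D$, and $L=n\eta_t$,
\[
\cW\big(\Delta_{t+n}^{t,\sigma_tx}/\sigma_t,\,X_L^x\big)\le C(1+L)^2(1+\|x\|)^2\Big(\sqrt{\eta_t}+1-\frac{\sigma_{t+n}}{\sigma_t}+\varepsilon_n\Big).
\]
If the rewards have finite moments of order $2+\delta$ with $0<\delta<1$, then $\varepsilon_n\le Cn^{-\delta/2}$.
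\end{lemma}

\begin{proof}[Proof of Claim 1]
Let $t_0\le t<k\le2t$ and $L=(k-t)\eta_t$, so that $(k-t)\eta_k\ge L/2$. We pass from $\Delta_k/\sigma_k$ to $\Delta_k/\sigma_t$, then to $\Delta_k^{t,0}/\sigma_t$, then to $X_L^0$, and finally to $\nu$. These steps are bounded by Lemma~\ref{lem:stab}(iii), \eqref{eq:forget}, Lemma~\ref{lem:comp}, and Lemma~\ref{lem:sde}, respectively. The result is
\begin{equation}\label{eq:marg}
\cW(\Delta_k/\sigma_k,\nu)\le Ce^{-cL}+C(1+L)^2\Big(\sqrt{\eta_t}+1-\frac{\sigma_k}{\sigma_t}+\varepsilon_{k-t}\Big).
\end{equation}
Take $t=k-\lceil K/\eta_k\rceil$. As $k\to\infty$ we have $t/k\to1$ and $L\to K$, so the right side tends to $Ce^{-cK}$. Now let $K\to\infty$.
\end{proof}

Claim 1 gives the first two assertions of Theorem~\ref{thm:1}. It also gives $U_t\toL\nu$.

\begin{proof}[Proof of Claim 2]
For $t\ge t_0$ define
\[
u_t(y)=\sum_{k\ge t}(\E\Delta_k^{t,y}-\E\Delta_k),\qquad
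g_t(x)=\frac{\eta_t}{\sigma_t}\{u_t(\sigma_tx)-u_t(0)\}
=\int_0^\infty\frac{\E\big(\Delta_{k(\tau)}^{t,\sigma_tx}-\Delta_{k(\tau)}^{t,0}\big)}{\sigma_t}\,d\tau,
\]
where $k(\tau)=t+\lfloor\tau/\eta_t\rfloor$. For $k=k(\tau)$ and $L=(k-t)\eta_t$, we have $k/t\le1+L$ and $1+L\ge\tau$. Hence
\[
(k-t)\eta_k\ge L(1+L)^{-\rho}\ge\tau^{1-\rho}-1 .
\]
The exponential factor in \eqref{eq:forget} is thus at most $Ce^{-c\tau^{1-\rho}}$, which is integrable. Since $\E\Delta_k$ is the average of $\E\Delta_k^{t,y}$ over the law of $\Delta_t$, the series converges and $\E u_t(\Delta_t)=0$. The same bound shows that the $g_t$ are uniformly Lipschitz, so
\begin{equation}\label{eq:ut}
\|u_t(y)\|\le C(\|y\|+\sigma_t)/\eta_t .
\end{equation}
Lemma~\ref{lem:comp} and dominated convergence give $g_t\to u$ pointwise.

Up to an additive term, one step of \eqref{eq:rec} is the map $x\mapsto(I-\eta_t\Lambda_t)x+\gamma\eta_t\Lambda_tP_t\phi(x)$. As $\eta_t\le1$, each coordinate of this map is convex and is nondecreasing in every argument. Both properties are preserved by composition. Therefore all coordinates of $g_t$, and of $u$, are convex. These facts lead to the first of the next two lemmas.

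\begin{lemma}\label{lem:reg}
For $x\in\R^D$ and $z\in\cE$, the derivative of $u$ at $x$ in direction $z$ exists and equals $J(x)z$. The function $J$ is bounded and continuous. Uniformly on compact subsets of $\R^D\times\cE$,
\[
\eta_t^{-1/2}\{g_t(x+\sqrt{\eta_t}\,z)-g_t(x)\}\to J(x)z .
\]
\end{lemma}

\begin{lemma}\label{lem:max}
$\max_{t\le T}(\|\Delta_t\|+\sigma_t)/\eta_t=o_P(m_T)$.
\end{lemma}

For $t>t_0$ let $\xi_t=u_t(\Delta_t)-\E\{u_t(\Delta_t)|\cF_{t-1}\}$. The Markov property gives $u_{t-1}(\Delta_{t-1})=\Delta_{t-1}-\E\Delta_{t-1}+\E\{u_t(\Delta_t)|\cF_{t-1}\}$. Summing,
\[
\sum_{t=t_0}^n(\Delta_t-\E\Delta_t)=\sum_{t=t_0+1}^n\xi_t+u_{t_0}(\Delta_{t_0})-u_n(\Delta_n)+\Delta_n-\E\Delta_n .
\]
By \eqref{eq:ut} and Lemma~\ref{lem:max}, the terms after the martingale are $o_P(m_T)$ uniformly in $n\le T$. Next, put
\begin{align*}
r_t&=\sqrt{B_t}\{u_t(\Delta_t)-u_t(\Delta_{t-1})\}-J(U_t)\zeta_t\\
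&=\eta_t^{-1/2}\{g_t(U_t+\sqrt{\eta_t}\zeta_t)-g_t(U_t)\}-J(U_t)\zeta_t+O(\sqrt{\eta_t}\|U_t\|).
\end{align*}
The second line uses $\|\Delta_t/\sigma_t-U_t-\sqrt{\eta_t}\zeta_t\|\le2\eta_t\|U_t\|$. The pairs $(U_t,\zeta_t)$ are tight and $\zeta_t\in\cE$ almost surely, so Lemma~\ref{lem:reg} gives $r_t\to0$ in probability. Since $\|r_t\|\le C(\|\zeta_t\|+\sqrt{\eta_t}\|U_t\|)$, uniform integrability gives $|r_t|_2\to0$. Finally, $\sqrt{B_t}\,\xi_t=J(U_t)\zeta_t+r_t-\E(r_t|\cF_{t-1})$, and Doob's inequality yields
\[
\E\max_{n\le T}\Big\|\sum_{t=t_0+1}^n\{\xi_t-B_t^{-1/2}J(U_t)\zeta_t\}\Big\|^2\le C\sum_{t=t_0+1}^TB_t^{-1}|r_t|_2^2=o(m_T^2).
\]
The finitely many terms with $t\le t_0$ are negligible.
\end{proof}

\begin{proof}[Proof of Claim 3]
We use the martingale FCLT \cite[Theorem VIII.3.33]{js} in the following form. Suppose a square-integrable martingale difference array satisfies the Lindeberg condition, and its conditional covariances summed up to $rT$ converge in probability, for each $r$, to a continuous deterministic function of $r$. Then its partial sums converge to the continuous Gaussian martingale with that covariance function.

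The Lindeberg condition holds because $J$ is bounded, $\{\|\zeta_t\|^2\}$ is uniformly integrable, and $m_T\to\infty$. Put $w_t=B_t^{-1}/m_T^2$, so that $\sum_{t\le rT}w_t\to r^{1-\beta}$. The entries of $J\Sigma J^\top$ are bounded and continuous, so it remains to prove that
\begin{equation}\label{eq:lln}
\sum_{t\le rT}w_tf(U_t)\to r^{1-\beta}\int f\,d\nu\quad\text{in probability}
\end{equation}
for bounded continuous $f$. By tightness and uniform approximation on compact sets, we may take $f$ bounded and Lipschitz. The means converge by Claim 1. For $t_0<t\le k$, \eqref{eq:forget} shows that $\E\{f(U_k)|\Delta_{t-1}=y\}$ is Lipschitz in $y$ with constant $C\sigma_k^{-1}e^{-c(k-t)\eta_k}$. Hence
\[
|\operatorname{Cov}(f(U_t),f(U_k))|\le C(\sigma_t/\sigma_k)e^{-c(k-t)\eta_k}.
\]
If $t+\epsilon T\le k\le T$, this is at most $CTe^{-c\epsilon T\eta_T}\to0$. Since $w_t$ is nonincreasing, the remaining pairs have total weight $\sum w_tw_k\le C\epsilon^{1-\beta}+o(1)$. As $\epsilon$ is arbitrary, the variance in \eqref{eq:lln} tends to zero.
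\end{proof}

Claims 2 and 3 prove \eqref{eq:fclt}. For the last assertion, monotonicity of the update gives, for $h>0$,
\[
\E(\Delta_k^{t,y+he_j}-\Delta_k^{t,y})_j\ge h\prod_{l=t+1}^k(1-\eta_l\mu_j)\ge h(1-\eta_t\mu_j)^{k-t}.
\]
Thus $g_{t,j}(x+he_j)-g_{t,j}(x)\ge h/\mu_j$, and the same holds for $u_j$. If $v_j>0$, then $J_{jj}\ge1/\mu_j$, so $\Omega_{jj}\ge\Sigma_{jj}/\mu_j^2=v_j/\mu_j$. If $v_j=0$ there is nothing to prove.\qed

\section{Proof of Theorem \ref{thm:2}}
\emph{Part (i).} Let $X\sim\nu$. Stationarity gives $\E F(X)=0$, that is, $b=\gamma P\,\E\psi(X)$. Hence
\[
b=\gamma\sum_{k\ge0}(\gamma P\Pi^\pi)^kP\,\E\{\psi(X)-\Pi^\pi X\}\ge0,
\]
because $\psi(x)\ge\Pi^\pi x$.

Suppose $b=0$. The display holds for every deterministic optimal policy, so $X(s,a)=\psi(X)(s)$ almost surely for all reachable $s$ and $a\in\mathcal A^*(s)$. The stationary diffusion therefore solves $dX_\tau=-GX_\tau d\tau+\Sigma^{1/2}dW_\tau$, and $w^\top X_\tau\equiv0$ for each vector $w=e_{s,a}-e_{s,a'}$ in \eqref{eq:crit}. Whenever $w^\top X_\tau\equiv0$, its martingale part and its drift both vanish. Thus $w^\top\Sigma=0$ and $w^\top GX_\tau\equiv0$. Induction gives \eqref{eq:crit}.

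Conversely, assume \eqref{eq:crit}, and let $\mathcal K$ be the sum of the ranges of $G^k\Sigma$, $0\le k<D$. This space contains $\cE$ and is $G$-invariant by the Cayley--Hamilton theorem. By \eqref{eq:crit}, $F(x)=-Gx$ on $\mathcal K$. For $x\in\mathcal K$, the solution of the linear equation above stays in $\mathcal K$ and so equals $X^x$. Hence $\nu(\mathcal K)=1$, $b=\lim_\tau\E X^0_\tau=0$, and $u(x)=\int_0^\infty e^{-\tau G}x\,d\tau=G^{-1}x$ on $\mathcal K$. It follows that $J\Sigma^{1/2}=G^{-1}\Sigma^{1/2}$ on $\mathcal K$, which gives the formula for $\Omega$.

\emph{Part (ii).} By Theorem~\ref{thm:1}, it suffices to show that
\begin{equation}\label{eq:bias}
\sum_{k\le T}\|\E\Delta_k-\sigma_kb\|=o(T^{(1-\beta)/2}).
\end{equation}
In case (a), $b=0$ and $F$ is linear. Take expectations in \eqref{eq:rec} and use \eqref{eq:local} and Lemmas \ref{lem:norm}(i) and \ref{lem:stab}(iii). For large $k$ this gives
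\[
\|\E\Delta_k\|_\circ\le(1-c\eta_k)\|\E\Delta_{k-1}\|_\circ+C\eta_k\sigma_k^p .
\]
By Lemma~\ref{lem:stab}(ii), $\|\E\Delta_k\|\le Ck^{-p(\rho+\beta)/2}$. The exponent exceeds $(1+\beta)/2$, which proves \eqref{eq:bias}.

In case (b), choose $\delta\in(0,1)$ with $2+\delta\le p$ and $\rho(1+\delta)>1$. For $k\ge k_0$, with $k_0$ large, apply \eqref{eq:marg} with $t=k-n_k\ge k/2$, where $n_k=\lceil(\log k)^2/\eta_k\rceil$. Then $L\asymp(\log k)^2$, and
\[
\|\E\Delta_k-\sigma_kb\|\le C(\log k)^4\big\{\sigma_k\eta_k^{\delta/2}+(\sigma_{k-n_k}-\sigma_k)\big\}.
\]
The first term in braces has order $k^{-(\rho(1+\delta)+\beta)/2}$, with exponent larger than $(1+\beta)/2$. Write the second as a sum of increments $\sigma_{l-1}-\sigma_l$. A given $l$ occurs only if $k-n_k<l\le k$, which forces $k\le2l$ and leaves at most $Cl^\rho(\log T)^2$ values of $k\le T$. Summation by parts now gives
\[
\sum_{k=k_0}^T(\sigma_{k-n_k}-\sigma_k)\le C(\log T)^2\sum_{l\le T}l^{\rho-1}\sigma_l\le C(\log T)^3\,T^{(\rho-\beta)_+/2}.
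\]
Since $(\rho-\beta)_+<1-\beta$, both contributions are smaller than $T^{(1-\beta)/2}$ by a power of $T$. This proves \eqref{eq:bias}.\qed

\section{Proof of Theorem \ref{thm:3}}
\emph{Part (i).} We have $\Gamma_{\lfloor rT\rfloor}/\Gamma_T\to r^\lambda$ uniformly, and $m_T=o(\Gamma_T)$. By Theorem~\ref{thm:1}, $\Gamma_T^{-1}\sum_{t\le rT}\Delta_{t,j}\to b_jr^\lambda$ uniformly in probability. Hence $\widehat\kappa\to\{\int_0^1(r^\lambda-r)^2dr\}^{-1/2}=\kappa^*$.

\emph{Part (ii).} Regress $(Y_k-kQ_j^*-\Gamma_kb_j)/m_T$ on $k/T$ and $\Gamma_k/\Gamma_T$. The first coefficient is $T(\widehat q_T-Q_j^*)/m_T$, and the mean squared residual is $\widehat V_T/m_T^2$. The regressors converge uniformly to the linearly independent functions $r$ and $r^\lambda$. By \eqref{eq:fclt2} and the continuous mapping theorem,
\[
m_T^{-1}\big(T(\widehat q_T-Q_j^*),\,\widehat V_T^{1/2}\big)\toL\Omega_{jj}^{1/2}\big(\mathsf c(M_{1,\beta}),\,\mathsf d(M_{1,\beta})\big).
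\]
Also $m_T/T\asymp N^{-1/2}$.

It remains to examine the ratio. The Cameron--Martin space of $M_{1,\beta}$ is infinite-dimensional, so it contains some $f\ne0$ that is $L^2$-orthogonal to $r$ and $r^\lambda$. Write $M_{1,\beta}=M'+\xi f$, with $\xi$ a nondegenerate normal variable independent of $M'$. Given $M'$, the value $\mathsf c(M_{1,\beta})$ is fixed, while $\mathsf d(M_{1,\beta})^2$ is a polynomial of degree two in $\xi$. Thus $\mathsf d(M_{1,\beta})>0$ almost surely, and the ratio has no nonzero atom. It has no atom at zero either, since $\mathsf c(M_{1,\beta})=\int_0^1hM_{1,\beta}\,dr$ for some $h\ne0$ and is therefore a nondegenerate normal variable. Symmetry follows from that of $M_{1,\beta}$.\qed

\section{Proofs of the Lemmas}\label{app:lem}
\subsection{Proof of Lemma \ref{lem:norm}}
Replacing the maximum norm by a smooth one follows the idea of Chen et al.\ \cite{cmss}. Choose an even integer $q\ge2$ with $\gamma D^{1/q}<1$, and set $\|x\|_\circ=(\sum_ix_i^q/\mu_i)^{1/q}$.

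For (i), put $z=x-y$. Then $H(x)-H(y)=\Lambda(w-z)$ with $\|w\|\le\gamma\|z\|$. By homogeneity it suffices to bound $\|z+h\Lambda(w-z)\|_\circ$ over the compact set of such $(z,w)$ with $\|z\|_\circ=1$. By H\"older's inequality, its derivative at $h=0$ is
\[
\sum_iz_i^{q-1}(w_i-z_i)\le-(1-\gamma D^{1/q})\sum_iz_i^q\le-(1-\gamma D^{1/q})\min_i\mu_i .
\]
The norm is smooth away from $0$, so the Taylor remainder is uniformly $O(h^2)$. This proves (i).

For (ii), the function $\|\cdot\|_\circ^p$ is continuously differentiable, and its Hessian at $x\neq0$ is bounded by $C\|x\|_\circ^{p-2}$. Taylor's formula and H\"older's inequality give
\[
|Y+Y'|_p^p\le|Y|_p^p+C(|Y|_p^{p-2}|Y'|_p^2+|Y'|_p^p)\le(|Y|_p^2+C'|Y'|_p^2)^{p/2}.
\]
The last step uses $(a+a')^k\ge a^k+a'\max(a,a')^{k-1}$ for $a,a'\ge0$ and $k\ge1$.\qed

\subsection{Proof of Lemma \ref{lem:stab}}
Let $d_t=x_t-x_t'$. The conditional mean of $d_t$ given $\cF_{t-1}$ is $d_{t-1}+\eta_t\{\bar F(x_{t-1})-\bar F(x'_{t-1})\}$. The centered part has norm at most $4\eta_t\|d_{t-1}\|+\sqrt{\eta_t}\sigma_t\|z_t-z_t'\|$. By Lemma~\ref{lem:norm},
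\[
|d_t|_p^2\le\{(1-c\eta_t)^2+C\eta_t^2\}|d_{t-1}|_p^2+C\eta_t\sigma_t^2|z_t-z_t'|_p^2,
\]
which gives (i). The conditional version is the case of deterministic $x_{t-1}$ and $x'_{t-1}$. Part (ii) is Chung's lemma. It follows by induction, because $(1-c\eta_t)(t-1)^{-k}\le(1-c\eta_t/2)t^{-k}$ for large $t$. For (iii), apply (i) and (ii) with $x_t'=z_t'=0$.\qed

\subsection{Proof of Lemma \ref{lem:sde}}
Since $F$ is Lipschitz, \eqref{eq:sde} has a unique strong solution and preserves finiteness of second moments. The difference $X^x_\tau-X^y_\tau$ is differentiable in $\tau$. By Lemma~\ref{lem:norm}(i), the right derivative of its $\|\cdot\|_\circ$-norm is at most $-c$ times that norm. Hence $\|X_\tau^x-X_\tau^y\|_\circ\le e^{-c\tau}\|x-y\|_\circ$. The semigroup thus contracts the Wasserstein-2 metric built from $\|\cdot\|_\circ$, and Banach's theorem provides $\nu$. Coupling $X^x$ with a stationary solution gives uniqueness and the other two bounds.\qed

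\subsection{Proof of Lemma \ref{lem:comp}}
We need an auxiliary lemma, which is proved in the next subsection. For $z=(z_1,\dots,z_n)\in(\R^D)^n$, define
\[
\|z\|_*=n^{-1/2}\|z_1+\dots+z_n\|+n^{-3/2}\sum_{k=1}^n\|z_1+\dots+z_k\|.
\]
\begin{lemma}\label{lem:gauss}
Let $\zeta=(\zeta_{t+1},\dots,\zeta_{t+n})$, and let $Z=(Z_1,\dots,Z_n)$ be i.i.d.\ $\mathcal N(0,\Sigma)$. There is a sequence $\varepsilon_n\to0$, independent of $t$, such that $|\E f(\zeta)-\E f(Z)|\le\varepsilon_n$ for every $f$ that is $1$-Lipschitz for $\|\cdot\|_*$. Under moments of order $2+\delta$ with $0<\delta<1$, we have $\varepsilon_n\le Cn^{-\delta/2}$.
\end{lemma}

Write $h=\eta_t$, $\sigma=\sigma_t$, and $\theta=1-\sigma_{t+n}/\sigma_t$. Let $\Psi(z)=y_n$, where $y_0=x$ and $y_j=y_{j-1}+hF(y_{j-1})+\sqrt h\,z_j$. Consider a perturbed sequence with $y_0'=x$, $w_0=0$, and
\[
y_j'=y'_{j-1}+hF(y'_{j-1})+\sqrt h\,z_j+(w_j-w_{j-1})+hd_j .
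\]
Applying Lemma~\ref{lem:norm}(i) to $y_j'-w_j$ and $y_j$ gives
\begin{equation}\label{eq:pert}
\|y_n'-\Psi(z)\|\le\|w_n\|+Ch\sum_{j=1}^n(\|w_{j-1}\|+\|d_j\|).
\end{equation}
We use this inequality three times.

First, take $y_j'=\Delta_{t+j}^{t,\sigma x}/\sigma$ and $z=\zeta$. With $l=t+j$, the perturbations are
\[
w_j-w_{j-1}=\frac{\eta_l}\sigma(F_l-\bar F)(\sigma y'_{j-1})+\Big(\frac{\sqrt{\eta_l}\,\sigma_l}\sigma-\sqrt h\Big)\zeta_l,\qquad
d_j=\frac{\eta_l}{h\sigma}\bar F(\sigma y'_{j-1})-F(y'_{j-1}).
\]
We have $1-\theta\le\sigma_l/\sigma\le\sqrt{\eta_l/h}\le1$, and $|y_j'|_2\le C(1+\|x\|)$ by \eqref{eq:forget}. Since $w_j$ is a martingale, $|w_j|_2\le C\sqrt L(1+\|x\|)(\sqrt h+\theta)$. Homogeneity of $F$, \eqref{eq:local} with $p=2$, and $\sigma\le\sqrt h$ give $\E\|d_j\|\le C(1+\|x\|)^2(\sqrt h+\theta)$. Therefore
\[
\E\|\Delta_{t+n}^{t,\sigma x}/\sigma-\Psi(\zeta)\|\le C(1+L)^2(1+\|x\|)^2(\sqrt h+\theta).
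\]

Second, take $d_j=0$ and $w_j=\sqrt h\sum_{k\le j}(z_k'-z_k)$. Then \eqref{eq:pert} shows that $\|\Psi(z')-\Psi(z)\|\le C(1+L)^2\|z'-z\|_*$. By Lemma~\ref{lem:gauss} and Kantorovich duality, $\cW(\Psi(\zeta),\Psi(Z))\le C(1+L)^2\varepsilon_n$.

Third, take $y_j'=X^x_{jh}$, $z_j=Z_j=h^{-1/2}\Sigma^{1/2}(W_{jh}-W_{(j-1)h})$, and $w_j=0$. Now $d_j$ is the average of $F(X^x_\tau)-F(X^x_{(j-1)h})$ over $[(j-1)h,jh]$, so $\E\|d_j\|\le C(1+\|x\|)\sqrt h$. Hence $\E\|X_L^x-\Psi(Z)\|\le CL(1+\|x\|)\sqrt h$. Adding the three estimates completes the proof.\qed

\subsection{Proof of Lemma \ref{lem:gauss}}
We use the Ornstein--Uhlenbeck interpolation of Stein's method \cite{barbour,cd}, run at a different speed on each dyadic scale. For a single sum in fixed dimension, the rate $n^{-\delta/2}$ appears in \cite{gms}. After deleting the coordinates with $v_i=0$ and rescaling the others, we may assume $\Sigma=I$.

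Start from the interval $\{1,\dots,n\}$ at level $0$. To pass to the next level, split every interval that is not a singleton into two whose lengths differ by at most one. At level $\lceil\log_2n\rceil$ only singletons remain, and we stop. Intervals of level $\ell$ have lengths between $n2^{-\ell-1}$ and $n2^{1-\ell}$. Let $E_\ell$ average the time index over these intervals, and put $H_0=E_0$ and $H_\ell=E_\ell-E_{\ell-1}$. These are mutually orthogonal projections that sum to $I$. For every coordinate vector $e$ of $(\R^D)^n$,
\[
\|H_\ell e\|_2^2\le2^{\ell+1}/n,\qquad\|H_\ell e\|_*\le4\cdot2^{-\ell}n^{-1/2},
\]
where $\|\cdot\|_2$ is the Euclidean norm. The first bound follows from $\|H_\ell e\|_2\le\|E_\ell e\|_2$. The second is immediate for $\ell=0$. For $\ell\ge1$, $H_\ell e$ is a difference of two probability vectors supported in one interval of level $\ell-1$. Its total sum is zero, and its partial sums are bounded by $1$ and vanish outside that interval.

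For $\tau>0$ define
\[
A_\tau=\sum_\ell e^{-2^\ell\tau}H_\ell,\qquad K_\tau=(I-A_\tau^2)^{1/2},\qquad
\Theta(\tau)=\sum_{\ell=0}^\infty e^{-2^\ell\tau}\le Ce^{-\tau}(1+|\log\tau|).
\]
Let $\dot A_\tau$ be the derivative in $\tau$. Using $e^{2y}-1\ge2ye^y$, we obtain
\[
\|\dot A_\tau e\|_*\le a_\tau:=4n^{-1/2}\Theta(\tau),\qquad
\|K_\tau^{-1}A_\tau e\|_2\le k_\tau:=\sqrt{\Theta(\tau)/(n\tau)} .
\]
Let $f_\tau(y)=\E f(y+K_\tau Z)$ and $\Phi(\tau)=\E f_\tau(A_\tau\zeta)$. Then $\Phi(0+)=\E f(\zeta)$ and $\Phi(\infty)=\E f(Z)$. The heat equation $\partial_\tau f_\tau=-\operatorname{tr}(A_\tau\dot A_\tau\nabla^2f_\tau)$ gives
\begin{equation}\label{eq:stein}
\Phi'(\tau)=\sum_e\E\{\langle\zeta,e\rangle\chi_e(\zeta)-\partial_e\chi_e(\zeta)\},\qquad
\chi_e(z)=\langle\nabla f_\tau(A_\tau z),\dot A_\tau e\rangle,
\end{equation}
where the sum runs over the at most $nD$ coordinate vectors.

The function $\chi_e$ is a Gaussian smoothing of a directional derivative of $f$, and that derivative is bounded by $a_\tau$ almost everywhere. Differentiating the Gaussian density shows that the first and second partial derivatives of $\chi_e$ are bounded by $Ca_\tau k_\tau$ and $Ca_\tau k_\tau^2$. Let $j$ be the time index of $e$. Condition on all noise vectors except $\zeta_{t+j}$, and expand $\chi_e$ to first order in $z_j$ at $0$. The affine part contributes zero to \eqref{eq:stein}, because $\zeta_{t+j}$ has mean zero and identity covariance. The gradient of the remainder is at most $Ca_\tau k_\tau\min(1,k_\tau\|z_j\|)$, and the remainder is at most $C\|z_j\|$ times this. Hence
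\[
|\Phi'(\tau)|\le Cna_\tau k_\tau\,\omega(k_\tau),\qquad
\omega(k):=\sup_l\E\{(1+\|\zeta_l\|^2)\min(1,k\|\zeta_l\|)\}.
\]
We may therefore take
\[
\varepsilon_n=C\int_0^\infty\Theta(\tau)^{3/2}\tau^{-1/2}\,\omega\Big(\sqrt{\Theta(\tau)/(n\tau)}\Big)\,d\tau .
\]
The function $\omega$ is bounded, and $\omega(0+)=0$ by uniform integrability. Dominated convergence gives $\varepsilon_n\to0$. Under moments of order $2+\delta$ we have $\omega(k)\le Ck^\delta$, so
\[
\varepsilon_n\le Cn^{-\delta/2}\int_0^\infty\Theta(\tau)^{(3+\delta)/2}\tau^{-(1+\delta)/2}\,d\tau .
\]
The integral is finite for $\delta<1$.\qed

\subsection{Proof of Lemma \ref{lem:reg}}
By the Markov property and Lemma~\ref{lem:sde}, for fixed $x$ and $h\downarrow0$,
\[
\E u(X_h^x)-u(x)=\int_0^\infty(\E X^x_{\tau+h}-\E X^x_\tau)\,d\tau=hb-\int_0^h\E X_\tau^x\,d\tau=O(h).
\]
Also $\E\|X_h^x-x-\Sigma^{1/2}W_h\|=O(h)$, and $u$ is Lipschitz. With $Z\sim\mathcal N(0,\Sigma)$, it follows that $h^{-1/2}\E\{u(x+\sqrt hZ)-u(x)\}\to0$.

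Let $f(z)$ be the one-sided derivative of the convex function $u_j$ at $x$ in direction $z$. Dominated convergence gives $\E f(Z)=0$, and so $\E\{f(Z)+f(-Z)\}=0$. Since $f$ is sublinear, $f(z)+f(-z)$ is nonnegative and continuous. It must therefore vanish on $\cE$, the support of $Z$. A sublinear odd function is linear, which proves the first assertion. The matrix $J$ is bounded because $u$ is Lipschitz.

Now let $x_t\to x$ and $z_t\to z\in\cE$. For $\epsilon>\sqrt{\eta_t}$, convexity gives, coordinatewise,
\[
\frac{g_t(x_t)-g_t(x_t-\epsilon z_t)}\epsilon\le\frac{g_t(x_t+\sqrt{\eta_t}z_t)-g_t(x_t)}{\sqrt{\eta_t}}\le\frac{g_t(x_t+\epsilon z_t)-g_t(x_t)}\epsilon .
\]
The $g_t$ are uniformly Lipschitz and converge pointwise to $u$. Letting $t\to\infty$ and then $\epsilon\downarrow0$ shows that the middle term tends to $J(x)z$. The same bounds, with $u$ in place of $g_t$ and $J(x_t)z$ in the middle, show that $J$ is continuous. The argument applies along every subsequence, so the convergence is uniform on compact sets.\qed

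\subsection{Proof of Lemma \ref{lem:max}}
First, $\max_{t\le T}\sigma_t/\eta_t\le CT^{(\rho-\beta)_+/2}=o(m_T)$. Next, let $\zeta_t'$ be $\zeta_t\mathbf 1\{\|\zeta_t\|\le K\}$ minus its mean. By uniform integrability, $\epsilon_K:=\sup_t|\zeta_t-\zeta_t'|_2^2\to0$ as $K\to\infty$. Let $\Delta_t'$ solve \eqref{eq:rec} from $\Delta_0$ with noise $\zeta_t'$. Lemma~\ref{lem:stab}(iii) applies to it for every $p$, and for $p$ large enough,
\[
\E\max_{t\le T}(\|\Delta_t'\|/\eta_t)^p\le C_{K,p}\,T^{1+p(\rho-\beta)_+/2}=o(m_T^p).
\]
Put $V_t=\|\Delta_t-\Delta_t'\|_\circ^2/\eta_t^2$. Lemma~\ref{lem:stab}(i) and the choice of $t_0$ give $\E(V_t|\cF_{t-1})\le V_{t-1}+C\epsilon_KB_t^{-1}$ for $t>t_0$, with $C$ independent of $K$. Thus $V_t+C\epsilon_K\sum_{t<l\le T}B_l^{-1}$ is a nonnegative supermartingale for $t_0\le t\le T$. For every $a>0$, the maximal inequality yields
\[
\mathbb P\Big(\max_{t_0\le t\le T}V_t>am_T^2\Big)\le\frac{\E V_{t_0}}{am_T^2}+\frac{C\epsilon_K}a .
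\]
Letting $T\to\infty$ and then $K\to\infty$ completes the proof.\qed

\end{document}
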